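# Globally Optimal Probabilistically Safe Reinforcement Learning for Linear Systems with Convex Safe Sets: A Reduction to On-Policy Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning (RL) methods for probabilistic constraints are known to approach KKT points, which need not be close to the best safe policy. We obtain global guarantees for partially observed linear systems with log-concave disturbances, Gaussian sensor and actuator noise, bounded command and sensor ranges, a convex safe set, and a concave reward paid only on safe episodes. The benchmark is the best nonlinear, history-dependent, randomized policy. We first extend Prékopa's theorem from open-loop decisions to feedback policies. We then show that if no small shift of one command or one sensor reading improves a quantized policy appreciably, and its expected payoff is not tiny, then that payoff is nearly the global maximum. This yields a model-free algorithm that moves from a strictly safe quantized policy to an $\varepsilon$-optimal one with polynomially many rollouts and calls to a weak binary classifier. The classifier needs inverse-polynomially small bias, but only on the current policy's data, and no coverage assumption is made. With high probability, every executed policy satisfies the probabilistic constraint exactly, whatever the classifier returns. Without an assumption on the classifier, exponentially many episodes can be necessary.

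## 1. Introduction

A natural safety specification for a robot is that an entire episode be free of failures with probability at least $1-\delta$. One would like to learn the best policy that meets this specification without ever running a policy that does not.

Policy gradient methods for such constraints have been developed by Chow et al. (2018), Chen et al. (2024) and Lu and Yi (2026). Global guarantees for policy gradients usually require the learner's data to be informative about the states visited by an optimal policy. This requirement appears as a distribution mismatch coefficient or a transfer error (Kakade and Langford, 2002; Agarwal et al., 2021; Brukhim et al., 2022), including in safe exploration (Ni and Kamgarpour, 2025). It is severe in continuous control: moving the mean of one Gaussian action by $\Delta$ gives a likelihood ratio with second moment $e^{\Delta^2/\sigma^2}$. Benign landscapes are known for linear systems with quadratic costs (Fazel et al., 2018; Zheng and Tang, 2026), but those results concern linear controllers and do not cover a safety indicator.

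Chance-constrained control offers a second line of attack. Prékopa (1973) showed that log-concavity makes the constraint convex in an open-loop decision. The argument does not extend to the feedback gains, even for affine policies (Cinquemani et al., 2011; Guigues and Henrion, 2017). Dynamic programming solves the feedback problem but works over the whole state space (Schmid et al., 2023). The closest structural result is that of Vinod and Oishi (2021, Theorem 8), who prove that the *optimal* safety probability of a linear system is log-concave in the state. It does not bound the suboptimality of a policy that is only approximately stationary.

Our starting point is the RSGF-RL algorithm, which is built on the robust safe gradient flow (Mestres et al., 2025). Mestres et al. (2026) extend it to trajectory-level constraints and biased estimators. Their work leaves three questions open.

1. **Quality of the solution.** The guarantee is an approximate KKT point, with no comparison to the best safe policy.
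2. **Safety under bias.** The bound on constraint violation grows with an estimator bias that is hard to quantify.
3. **Sparse constraints.** The safety indicator tended to stall learning, so the experiments use a conservative cumulative surrogate. One task also uses a curriculum that the analysis does not cover.

We address these questions for the linear systems of Section 2, where the safe set is convex and the reward is concave and forfeited on failure. Our contributions are the following.

1. First, we prove a Prékopa inequality for feedback policies (Theorem 1). For Lipschitz policies it bounds the global optimality gap by the on-policy gradient, with no mismatch coefficient. This gives a global certificate for approximate KKT points whose on-policy approximation error is small (Corollary 2).
2. Second, for quantized policies we remove the Lipschitz condition by letting updates shift sensor readings as well as commands (Theorem 3).
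3. Third, we reduce the constrained problem to polynomially many on-policy classification problems, given a strictly safe quantized policy (Theorem 5). This is the main result. The classifier's bias affects optimality but never safety.
4. Fourth, we show that a curriculum with logarithmically many stages finds a strictly safe policy. This needs the same classifier, an observed convex safety margin, a problem that is feasible with slack, and an initial policy with bounded violations (Theorem 6).

Section 4 shows that the classifier assumption, the shifts of readings and the margin feedback cannot simply be dropped.

## 2. Background

### 2.1 Probabilistically Safe Reinforcement Learning

For $t=0,\dots,T$, consider the system
$$
s_{t+1}=A_ts_t+B_ta_t+w_t,\qquad o_t=C_ts_t+\sigma_o\nu^o_t,\qquad a_t=u_t+\sigma_a\nu^a_t. \tag{1}
$$
The vector $\omega=(s_0,w_0,\dots,w_T)$ has a log-concave density on some affine subspace. Temporally correlated disturbances and randomized constant offsets are therefore allowed. The noises $\nu^o_t,\nu^a_t$ are standard Gaussian, and independent of each other and of $\omega$. The matrices and the law of $\omega$ are unknown.

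A *policy* $\mu$ chooses the *command* $u_t$ as a Borel function of the *readings* $o_0,\dots,o_t$. It thus describes a Gaussian policy with fixed variance and arbitrary mean. Commands have entries in $I=[-D/2,D/2]$, and readings are clipped to $I$ before the policy sees them. We assume $0<\sigma:=\min\{\sigma_o,\sigma_a\}\le D$.

List the scalar entries of $o_0,u_0,\dots,o_T,u_T$ in order as $z_1,\dots,z_m$. Let $\mathcal O$ and $\mathcal A$ be the indices of readings and commands, and let $n=|\mathcal O|$. We write $\nu_i$ for the noise attached to coordinate $i$, and $o_{<i}$ for the readings that precede it. For $o\in I^n$, the vector $z^\mu(o)$ collects $o$ and the commands that $\mu$ issues.

Let $\mathcal K$ be a closed convex set of state-action trajectories, and let $R:\mathcal K\to[0,1]$ be concave and Borel. An episode is *safe* on the event $\mathcal E=\{(s,a)\in\mathcal K,\ o\in I^n\}$. We study
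$$
J^*=\sup\ J(\mu):=\mathbb E^\mu[R\,\mathbb I(\mathcal E)]\qquad\text{s.t.}\qquad p(\mu):=\mathbb P^\mu(\mathcal E^c)\le\delta, \tag{2}
$$
where the supremum also includes random mixtures of policies. We call $p(\mu)$ the *risk*. An episode reveals the readings, $\mathbb I(\mathcal E)$ and $R\,\mathbb I(\mathcal E)$.

**Example 1** *(Staying in a safe set).* Take $\mathcal K=\{s_t\in\bar{\mathcal C}\text{ for all }t\}$ with $\bar{\mathcal C}$ closed and convex. Suppose the entries of $C_ts$ are at most $D/2-\sigma_o\sqrt{2\log(2n/\delta')}$ in absolute value on $\bar{\mathcal C}$. Then the condition $o\in I^n$ adds at most $\delta'$ to the risk. Up to this term, (2) has the constraint of Mestres et al. (2026, Example 2). •

**Example 2** *(Percentile constraints).* Take $\mathcal K=\{\sum_tc_t(s_t,a_t)\le\bar c\}$ with convex costs $c_t$. Then (2) bounds a percentile of the cumulative cost. •

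If a reward in $[0,1]$ is also paid on failed episodes, the objective of a feasible policy rises by at most $\delta$. An $\varepsilon$-optimal solution of (2) is then $(\varepsilon+\delta)$-optimal for that objective.

### 2.2 Log-Concavity and Triangular Transport

We use two classical results.

*Prékopa's theorem* (Prékopa, 1973). If $f(x,y)\ge0$ is jointly log-concave, then $x\mapsto\int f(x,y)\,dy$ is log-concave.

*The Knothe map* (Knothe, 1957). Let $Q,Q'$ be Borel probability densities on $I^n$, bounded above and away from zero. Matching conditional distribution functions, one coordinate at a time, gives a Borel bijection $\Psi$ of $I^n$. Each $\Psi_i$ depends only on $o_i$ and earlier coordinates, and is an increasing bi-Lipschitz bijection of $I$ in $o_i$. Moreover,
$$
Q(o)=Q'(\Psi(o))\prod_i\partial_i\Psi_i(o)\quad\text{for almost every }o. \tag{3}
$$

A *payoff* is a random variable $U=f(s,a)\,\mathbb I(o\in I^n)$, where $f\ge0$ is bounded, Borel and log-concave. We write $Z(\mu)=\mathbb E^\mu[U]$ and $Z^*=\sup_\mu Z(\mu)$, and exclude the trivial case $Z^*=0$.

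The Lagrangian of (2) comes from a payoff, because $(\lambda+R)\mathbb I_{\mathcal K}$ is log-concave for each $\lambda\ge0$. Define
$$
\Lambda_\lambda(\mu)=J(\mu)+\lambda(1-p(\mu)),\qquad\psi(\lambda)=\sup_\mu\Lambda_\lambda(\mu)\le1+\lambda .
$$
Every feasible mixture has reward at most $\psi(\lambda)-\lambda(1-\delta)$. Hence, for every policy $\mu$,
$$
J^*-J(\mu)\le\psi(\lambda)-\Lambda_\lambda(\mu)+\lambda(\delta-p(\mu)). \tag{4}
$$

## 3. Globally Optimal Safe Reinforcement Learning with Local Updates

Problem (2) is not convex in the commands. If two policies fail on different events, their average can fail on both. The remedy is to couple the two policies through their reading distributions *weighted by the payoff*, and then interpolate readings and commands together. The Knothe map makes this interpolation causal.

**Theorem 1** *(Prékopa inequality for feedback policies).* Let $U$ be a payoff.

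(a) For any policies $\mu_0,\mu_1$, there are a triangular bijection $\Psi$ of $I^n$ and policies $\mu_\alpha$, $\alpha\in[0,1]$, such that
$$
z^{\mu_\alpha}\big((1-\alpha)o+\alpha\Psi(o)\big)=(1-\alpha)z^{\mu_0}(o)+\alpha z^{\mu_1}(\Psi(o))
$$
and $Z(\mu_\alpha)\ge Z(\mu_0)^{1-\alpha}Z(\mu_1)^\alpha$.

(b) Suppose each command of $\mu$ is $L$-Lipschitz in the readings for the $\ell_\infty$ norm. For $j\in\mathcal A$, let $g_j=\sigma_a^{-1}\mathbb E^\mu[U\nu_j\mid o_{<j}]$. Then
$$
Z(\mu)\log\frac{Z^*}{Z(\mu)}\le D(1+L)\sum_{j\in\mathcal A}\mathbb E^\mu|g_j|. \tag{5}
$$

The proof is in Appendix B. It adapts the transport arguments of Knothe (1957), McCann (1997) and Cordero-Erausquin (2002). The link between triangular maps and causality is developed by Backhoff et al. (2017).

With $U=\mathbb I(\mathcal E)$, part (a) joins any two feasible policies by a path of feasible policies. In part (b), $g_j$ is the likelihood-ratio gradient with respect to command $j$, so the right side of (5) involves only the current policy. This lets us assess the points that methods such as RSGF-RL approach.

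**Corollary 2** *(Certificate for approximate KKT points).* Let $\mu_\theta$ be continuously differentiable in $\theta$, with bounded derivative. Suppose that, at some $\theta$, the policy is feasible and $L$-Lipschitz, and that for some $\lambda\ge0$,
$$
\|\nabla_\theta J-\lambda\nabla_\theta p\|\le\epsilon_0,\qquad\lambda(\delta-p)\le\epsilon_0 .
$$
Let $g_j$ correspond to the payoff $(\lambda+R)\mathbb I(\mathcal E)$. Suppose some $v$ with $\|v\|\le B$ satisfies $\sum_j\mathbb E^{\mu_\theta}(g_j-v^\top\nabla_\theta\mu_{\theta,j})^2\le\zeta^2$. Put
$$
G=D(1+L)\sqrt m\,\big(\zeta+\sqrt{B\epsilon_0}\big).
$$
If $G\le\Lambda_\lambda(\mu_\theta)$, then $J^*-J(\mu_\theta)\le\epsilon_0+2G$.

Corollary 2 is not a convergence theorem, because $L$ may grow during training. Steep policies can indeed be almost stationary and far from optimal (Proposition 7). We avoid this obstruction by also updating the policy's *input*.

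Split $I$ into $M\ge2$ cells of length $\eta=D/M$. A *grid policy* depends on the readings only through their cell indices $k_i\in\{1,\dots,M\}$. The *context* of coordinate $i$ is the list $k_{\le i}$ of indices of the readings among $z_1,\dots,z_i$.

There are $2m$ *nudges* $d=(i,\pm)$. Each turns a grid policy $\mu$ into a grid policy $\mu^d$:

- If $i\in\mathcal A$, add $\pm\eta$ to command $i$ and clip the result to $I$.
- If $i\in\mathcal O$, report the index $k_i\pm1$, clipped to $\{1,\dots,M\}$, to $\mu$ in place of $k_i$.

For a set $S$ of contexts, $\mu^{d,S}$ acts as $\mu^d$ when $k_{\le i}\in S$ and as $\mu$ otherwise. The best available improvement is
$$
\Gamma(\mu)=\max_{d,S}\big(Z(\mu^{d,S})-Z(\mu)\big).
$$

**Theorem 3** *(Local optimality implies global optimality).* For every payoff with values in $[0,1]$ and every grid policy $\mu$,
$$
Z(\mu)\log\frac{Z^*}{Z(\mu)}\le4mD\Big(\frac{\Gamma(\mu)}\eta+\frac\eta{\sigma^2}\Big). \tag{6}
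$$

The proof is in Appendix C. The value $Z^*$ is still the supremum over all policies, and no regularity of $\mu$ is required.

To pass from the Lagrangian to (2), we need the risk to vary gradually with the penalty weight. In a general constrained problem it can jump. Here it cannot.

**Proposition 4** *(Near-maximizers have nearly equal risk).* The function $\psi$ is log-concave on $(0,\infty)$. If $\lambda>0$, $0\le\ell\le1/8$ and $\Lambda_\lambda(\mu),\Lambda_\lambda(\mu')\ge e^{-\ell}\psi(\lambda)$, then
$$
\lambda\,|p(\mu)-p(\mu')|\le4(1+\lambda)\sqrt\ell .
$$

The proof is in Appendix D.

Choosing $S$ is a weighted binary classification problem. Toss a fair coin to decide whether to run $\mu^d$ or $\mu$. Record the context $X$, and record $Y=2U$ in the first case and $Y=-2U$ in the second. The two policies agree until the context is known. So $X$ has its on-policy law, and
$$
Z(\mu^{d,S})-Z(\mu)=\mathbb E[Y\,\mathbb I(X\in S)].
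$$
A *learner* is any procedure that draws such samples and returns a set $S$.

**Assumption 1** *(Weak, biased learner).* There are $\gamma\in(0,1]$ and $\zeta,\beta'\ge0$ such that each call, conditionally on the past, returns with probability at least $1-\beta'$ a set $S$ satisfying
$$
\mathbb E[Y\,\mathbb I(X\in S)]\ge\gamma\max_{S'}\mathbb E[Y\,\mathbb I(X\in S')]-\zeta .
$$

For example, suppose a critic estimates $\mathbb E[Y\mid X]$ with mean absolute error $\zeta$ under the current policy. The set where it is positive satisfies the inequality with $\gamma=1$. Nothing is assumed about the critic's error under any other distribution.

The algorithm lowers the penalty weight slowly and re-optimizes by nudges. Approaching the multiplier from above is an idea used by Usmanova and Levy (2025). Policy improvement by classification goes back to Kakade and Langford (2002) and Lagoudakis and Parr (2003).

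Fix $0<\rho<\delta\le1/2$, $\varepsilon,\beta\in(0,1)$ and $\gamma\in(0,1]$. Choose
$$
\tau=\Big(\frac{\rho\varepsilon}{18}\Big)^2,\qquad\eta\le\frac{\sigma^2\varepsilon\tau}{40mD},\qquad\kappa=\frac{\gamma\eta^2}{4\sigma^2}, \tag{7}
$$
with $D/\eta$ an integer. Set
$$
j^*=\Big\lceil\frac1\tau\log\frac2{\rho\varepsilon}\Big\rceil,\qquad K=(j^*+1)\big(1+\lfloor1/\kappa\rfloor\big),\qquad N=\Big\lceil\frac2{\kappa^2}\log\frac{32mK}\beta\Big\rceil .
$$

**Algorithm 1.** Start from $\mu=\mu_0$. In stage $j=0,\dots,j^*$, let $\lambda_j=(2/\rho)e^{-j\tau}$ and $U=\frac{\lambda_j+R}{\lambda_j+1}\mathbb I(\mathcal E)$, and repeat the following round.

1. For each nudge $d$, call the learner to obtain a set $S_d$.
2. For each $d$, use $N$ fresh episodes of $\mu$ and $N$ of $\mu^d$ to form empirical versions $\hat G_d$ and $\hat p_d$ of
$$
\begin{aligned}
Z(\mu^{d,S_d})-Z(\mu)&=\mathbb E^{\mu^d}[U\,\mathbb I(X\in S_d)]-\mathbb E^\mu[U\,\mathbb I(X\in S_d)],\\
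p(\mu^{d,S_d})&=\mathbb P^{\mu^d}(\mathcal E^c,\,X\in S_d)+\mathbb P^\mu(\mathcal E^c,\,X\notin S_d).
\end{aligned}
$$
3. Choose $d$ with the largest $\hat G_d$. If $\hat G_d<2\kappa$, end the stage.
4. If $\hat p_d>\delta-2\eta/\sigma$, stop and output $\mu$.
5. Replace $\mu$ by $\mu^{d,S_d}$.

Output $\mu$ after the last stage, or after $K$ rounds in total.

**Theorem 5** *(Exact anytime safety and global optimality).* Let $\mu_0$ be a grid policy with $p(\mu_0)\le\delta-\rho$. Algorithm 1 makes at most $2mK$ learner calls and runs at most $4mKN$ further episodes.

(a) *(Safety)* For any learner, with probability at least $1-\beta/2$, every executed policy and the output have risk at most $\delta$.

(b) *(Optimality)* Suppose Assumption 1 holds with $\zeta\le\kappa$ and $\beta'\le\beta/(4mK)$. Then, with probability at least $1-\beta$, the conclusion of (a) holds and the output satisfies $J(\mu)\ge J^*-\varepsilon$.

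The proof is in Appendix E. For the largest admissible $\eta$, the quantities $K$, $N$ and $1/\kappa$ are polynomial in $m$, $D/\sigma$, $1/\rho$, $1/\varepsilon$, $1/\gamma$ and $\log(1/\beta)$. They do not otherwise depend on the state dimension or the system matrices. Running the output costs one classifier evaluation per accepted nudge per episode.

Part (a) uses only the additive Gaussian noise on readings and commands. It remains true for nonlinear dynamics and nonconvex safe sets. An $L$-Lipschitz initial policy can be made a grid policy by rounding its readings. By Pinsker's inequality, this changes its risk by at most $\sqrt mL\eta/(4\sigma)$.

Finally, suppose no safe policy is known. Inequality (6) is uninformative when $Z(\mu)$ is exponentially small, which is the regime where the indicator gives almost no signal. A curriculum keeps $Z$ bounded below.

**Theorem 6** *(Recovery by a curriculum).* Let $\delta\le1/4$ and $\mathcal K=\{h\le0\}$, where $h$ is a finite convex function whose value is revealed after each episode. Suppose that, for some $r,H>0$:

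- some policy has $\mathbb P(h\le-r,\ o\in I^n)\ge1-\delta+2\rho$;
- the initial grid policy has $\mathbb P(h\le H,\ o\in I^n)\ge1/2$.

Run Algorithm 1 without step 4, with $j^*=\lceil\log_2(2+2H/r)\rceil$, the corresponding $K$ and $N$, and the payoffs
$$
U_j=\Big[1-\frac{[h+r]_+}{2^{j^*-j}r}\Big]_+\mathbb I(o\in I^n).
$$
Under the learner conditions of Theorem 5(b), the output has risk at most $\delta-\rho$ with probability at least $1-\beta$.

The proof is in Appendix E. The bound does not depend on the initial probability of a safe episode, and the output can serve as $\mu_0$ in Theorem 5.

## 4. Hard Instances

### 4.1 Necessity of the ingredients

**Proposition 7** *(Limits).* The following hold already for $T=0$.

(a) *(Some learning assumption is needed.)* There is a family of problems (2) with $n$ readings, one command, $\delta=1/4$, a known strictly safe policy, and $D/\sigma$ and $1/\varepsilon$ polynomial in $n$, with the following property. Any algorithm that finds an $\varepsilon$-optimal policy with probability $0.9$ on every member needs a budget of at least $2^n/4$ episodes.

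(b) *(Readings must be nudged.)* The factor in (5) must grow linearly with $L$. There is also an instance with a grid policy such that $Z(\mu)\to1/2$ and $Z^*\to1$ as $\sigma\to0$, while no command nudge with $\eta\le1/2$ gains more than $e^{-1/\sigma^2}$.

(c) *(The margin must be observed.)* There is a family with $k$ commands that satisfies the two bulleted conditions of Theorem 6, with constant $D,H,r,\delta,\rho$ and $1/\sigma=O(\sqrt{\log(2k)})$. On a uniformly random member, any algorithm that sees only the safety indicator for $N$ episodes outputs a policy whose expected probability of safety is at most $(N+1)2^{-k}$.

The proof is in Appendix F. The family in (a) encodes an arbitrary Boolean function, so problem (2) contains a general classification problem.

### 4.2 Discussion on theory to practice gap

The optimality results require linear dynamics and a convex safe set. They do not cover the contact dynamics or the obstacles in the experiments of Mestres et al. (2026). All competing policies face the same sensor and actuator noise.

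Theorem 5 is a reduction, so its total cost includes the learner's samples. By Proposition 7(a), these cannot be polynomial on every instance. The polynomials arising from (7) have high degree, and we have not optimized them or tested the algorithm experimentally.

## 5. Conclusions

For linear systems with log-concave disturbances, Gaussian sensing and actuation, a convex safe set and a concave reward forfeited on failure, the Lagrangian of the probabilistically constrained problem is log-concave along causal interpolations. Given a strictly safe grid policy and a sufficiently accurate on-policy classifier, local updates therefore reach a globally near-optimal policy while respecting the constraint throughout. Sharp rates and guarantees for nonconvex safe sets remain open.

## Appendix A. The kernel of a payoff

**Lemma 8** *(Kernel representation).* For each payoff there is a smooth, positive, log-concave function $F$ on $\mathbb R^m$ such that, for every policy,
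$$
Z(\mu)=\int_{I^n}F(z^\mu(o))\,do. \tag{8}
$$
Moreover, for all $z$, $i$ and $t\in\mathbb R$,
$$
F(z+te_i)\ge\Big(1-\frac{t^2}{2\sigma^2}\Big)F(z)+t\,\partial_iF(z). \tag{9}
$$

*Proof.* The states $s(\omega,a)$ and the noiseless outputs $y(\omega,a)=(C_ts_t)_t$ are linear in $(\omega,a)$. Let $\phi_\sigma$ be the centered isotropic Gaussian density with standard deviation $\sigma$, and define
$$
F(o,u)=\mathbb E_\omega\int f(s(\omega,a),a)\,\phi_{\sigma_o}(o-y(\omega,a))\,\phi_{\sigma_a}(a-u)\,da. \tag{10}
$$
The output $y_t$ depends only on $\omega$ and earlier actions, and $u_t$ depends only on readings up to time $t$. So, given $\omega$, the density of $(o,a)$ under $\mu$ is the product of the two Gaussian factors at $u=\mu(o)$. This gives (8).

Prékopa's theorem gives log-concavity. The Gaussian factors give smoothness, and they give positivity because $F$ is not identically zero. For a scalar Gaussian factor with standard deviation $\sigma'\ge\sigma$,
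$$
\phi(x+t)=\phi(x)e^{-xt/\sigma'^2-t^2/(2\sigma'^2)}\ge\Big(1-\frac{t^2}{2\sigma^2}\Big)\phi(x)+t\phi'(x).
$$
Integrating this inequality in (10) gives (9). ∎

Differentiating (10) shows that, for $j\in\mathcal A$ and any bounded function $v$ of $o_{<j}$,
$$
\int_{I^n}v\,\partial_jF(z^\mu(o))\,do=\sigma_a^{-1}\mathbb E^\mu[vU\nu_j]=\mathbb E^\mu[vg_j]. \tag{11}
$$

## Appendix B. Proofs of Theorem 1 and Corollary 2

The densities $F(z^{\mu_0}(o))/Z(\mu_0)$ and $F(z^{\mu_1}(o))/Z(\mu_1)$ are bounded above and away from zero, since $I^m$ is compact. Let $\Psi$ be the Knothe map from the first to the second. Put $z=z^{\mu_0}(o)$ and $z'=z^{\mu_1}(\Psi(o))$. By (3), almost everywhere,
$$
\frac{Z(\mu_1)}{Z(\mu_0)}=\frac{F(z')}{F(z)}\prod_{i\in\mathcal O}\partial_i\Psi_i . \tag{12}
$$

*Part (a).* The map $\Psi^\alpha=(1-\alpha)\mathrm{id}+\alpha\Psi$ is a triangular bijection of $I^n$ with a triangular inverse. For $j\in\mathcal A$, the number $(1-\alpha)z_j+\alpha z'_j\in I$ depends only on $o_{<j}$, and hence only on $\Psi^\alpha(o)_{<j}$. So the stated formula defines a policy.

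Change variables one coordinate at a time. Log-concavity, the inequality $1-\alpha+\alpha x\ge x^\alpha$ and (12) give
$$
\begin{aligned}
Z(\mu_\alpha)&=\int F\big((1-\alpha)z+\alpha z'\big)\prod_i(1-\alpha+\alpha\partial_i\Psi_i)\,do\\
&\ge\int F(z)\Big(\frac{Z(\mu_1)}{Z(\mu_0)}\Big)^\alpha do=Z(\mu_0)^{1-\alpha}Z(\mu_1)^\alpha .
\end{aligned}
$$

*Part (b).* Take $\mu_0=\mu$, let $\mu_1$ be arbitrary, and put $\xi_i=\Psi_i(o)-o_i$. Take logarithms in (12). Concavity of $\log F$ and $\log x\le x-1$ give
$$
F(z)\log\frac{Z(\mu_1)}{Z(\mu)}\le\sum_{j\in\mathcal A}\partial_jF(z)(z'_j-z_j)+\sum_{i\in\mathcal O}\big(\partial_iF(z)\,\xi_i+F(z)\,\partial_i\xi_i\big). \tag{13}
$$
Both $\xi_i$ and $F(z^\mu(o))$ are Lipschitz in $o_i$, and $\xi_i$ vanishes at the endpoints of $I$. Integration by parts gives
$$
\int F(z)\,\partial_i\xi_i\,do=-\int\xi_i\Big(\partial_iF(z)+\sum_{j\in\mathcal A}\partial_jF(z)\,\partial_i\mu_j\Big)do .
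$$
Integrating (13) and using (11), we obtain
$$
Z(\mu)\log\frac{Z(\mu_1)}{Z(\mu)}\le\sum_{j\in\mathcal A}\mathbb E^\mu[g_jv_j],\qquad v_j=z'_j-z_j-\sum_{i\in\mathcal O,\ i<j}\xi_i\,\partial_i\mu_j .
$$
Here (11) applies because $\Psi$ is triangular, so $v_j$ depends only on $o_{<j}$. We have $|\xi_i|\le D$ and $\|\nabla\mu_j\|_1\le L$ almost everywhere, so $|v_j|\le D(1+L)$. Taking the supremum over $\mu_1$ proves (5). ∎

*Proof of Corollary 2.* Write $\|g\|^2=\sum_j\mathbb Eg_j^2$ and $\Lambda=\Lambda_\lambda(\mu_\theta)$. By (11), $\nabla_\theta\Lambda=\sum_j\mathbb E[g_j\nabla_\theta\mu_{\theta,j}]$. The Cauchy–Schwarz inequality gives
$$
\|g\|^2\le v^\top\nabla_\theta\Lambda+\zeta\|g\|\le B\epsilon_0+\zeta\|g\|,
$$
so $\|g\|\le\zeta+\sqrt{B\epsilon_0}$. Since $\sum_j\mathbb E|g_j|\le\sqrt m\|g\|$, inequality (5) yields $\psi(\lambda)\le\Lambda e^{G/\Lambda}\le\Lambda+2G$. Now apply (4). ∎

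## Appendix C. Proof of Theorem 3

Write $Z=Z(\mu)$, $\Gamma=\Gamma(\mu)$ and $\epsilon_\eta=\eta^2/(2\sigma^2)$. Let $c_1<\dots<c_M$ be the cell centers.

*Step 1 (averaging over cells).* Let $\bar F(z)$ be the average of $F(z+v)$ over shifts $v\in[-\eta/2,\eta/2]^n$ of the readings. It is smooth, positive and log-concave, and it satisfies (9). Let $z^\mu(k)$ collect the centers $c_{k_i}$ and the commands of $\mu$. Then
$$
Z=\eta^n\sum_k\bar F(z^\mu(k)).
$$

Fix any policy $\mu'$, and put $\bar Z'=\int_{I^n}\bar F(z^{\mu'}(o))\,do$. This is the value of $\mu'$ when the sensor noise receives an independent uniform offset. A shift $v$ changes the law of the sensor noise by at most $\|v\|_2/(\sqrt{2\pi}\sigma)$ in total variation. Hence
$$
Z(\mu')\le\bar Z'+m\eta/\sigma. \tag{14}
$$

For a coordinate $i$ and a context $x$, define
$$
q(x)=\eta^n\sum_{k:\,k_{\le i}=x}\bar F(z^\mu(k)),\qquad b(x)=\eta^{n+1}\sum_{k:\,k_{\le i}=x}\partial_i\bar F(z^\mu(k)).
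$$
Let $\Delta_\pm(x)$ be the gain from applying the nudge $(i,\pm)$ on the single context $x$. Gains add over contexts, so
$$
\sum_x[\Delta_\pm(x)]_+\le\Gamma,\qquad\sum_xq(x)=Z\le1. \tag{15}
$$
For $i\in\mathcal O$, write $x=(\bar x,l)$ with $l=k_i$. When the prefix $\bar x$ is fixed, we abbreviate to $q_l$, $b_l$ and $\Delta_\pm(l)$.

*Step 2 (a discrete triangular transport).* Let $Q'(o)=\bar F(z^{\mu'}(o))/\bar Z'$. We assign a point $o'\in I^n$ to each $k$, one reading at a time.

Suppose $o'_{<i}$ has been assigned to the prefix $\bar x$. Cut $I$ into consecutive intervals $I_1,\dots,I_M$ whose masses under $Q'(\cdot\mid o'_{<i})$ are $q_l/\sum_{l'}q_{l'}$. If $k_i=l$, choose a point $o'_i\in I_l$ at which this conditional density is at least its average over $I_l$.

Multiplying over $i\in\mathcal O$ gives
$$
Q'(o')\ge\frac{\eta^n\bar F(z^\mu(k))}{Z\prod_{i\in\mathcal O}|I_{k_i}|}.
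$$
With $z=z^\mu(k)$ and $z'=z^{\mu'}(o')$, concavity of $\log\bar F$ now yields
$$
\log\frac{\bar Z'}Z\le\sum_{i=1}^m\frac{\partial_i\bar F(z)}{\bar F(z)}(z'_i-z_i)+\sum_{i\in\mathcal O}\log\frac{|I_{k_i}|}\eta .
$$
Both $z'_i-z_i$ and $|I_{k_i}|$ depend only on the context $k_{\le i}$. Multiply by $\eta^n\bar F(z)$ and sum over $k$ to get
$$
Z\log\frac{\bar Z'}Z\le\sum_{i=1}^mE_i,\qquad E_i=\sum_x\Big(b(x)\frac{z'_i-z_i}\eta+q(x)\log\frac{|I_{k_i}|}\eta\Big), \tag{16}
$$
where the logarithmic term is present only for $i\in\mathcal O$.

*Step 3 (commands).* Let $i\in\mathcal A$, and fix a context with $z'_i\ge z_i$. The upward nudge moves the command by $t\eta$, where $t=\min\{1,(D/2-z_i)/\eta\}$. We have $(z'_i-z_i)/\eta\le Mt$. By (9), $\Delta_+(x)\ge t\,b(x)-\epsilon_\eta q(x)$. Therefore
$$
b(x)\frac{z'_i-z_i}\eta\le M\big([\Delta_+(x)]_++\epsilon_\eta q(x)\big).
$$
The case $z'_i<z_i$ is symmetric. By (15), $E_i\le M(2\Gamma+\epsilon_\eta)$.

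*Step 4 (readings: summation by parts).* Let $i\in\mathcal O$, and fix $\bar x$. Write the right endpoint of $I_l$ as $c_l+\eta/2+\eta\xi_l$, and set $\xi_0=0$. Then $\xi_M=0$, $|\xi_l|\le M$, and
$$
\log\frac{|I_l|}\eta\le\xi_l-\xi_{l-1},\qquad\xi_{l-1}-\tfrac12\le\frac{o'_i-c_l}\eta\le\xi_l+\tfrac12 .
$$
So the contribution of $\bar x$ to $E_i$ is at most
$$
\sum_{l=1}^{M-1}\xi_l\chi_l+\frac12\sum_{l=1}^M|b_l|,\qquad\chi_l=q_l-q_{l+1}+[b_l]_+-[-b_{l+1}]_+ . \tag{17}
$$
Put
$$
\alpha_l=q_l-q_{l+1}+b_l,\qquad\alpha'_l=q_{l+1}-q_l-b_{l+1}.
$$
Checking the four sign patterns shows that $[b_l]_+-[-b_{l+1}]_+$ lies between $b_l$ and $b_{l+1}$. Hence $|\chi_l|\le|\alpha_l|+|\alpha'_l|$. The sum $\sum_l(\alpha_l+\alpha'_l)$ telescopes to $b_1-b_M$. Using $|y|=2[y]_+-y$, we obtain
$$
\sum_l|\chi_l|\le2\sum_l\big([\alpha_l]_++[\alpha'_l]_+\big)+|b_1|+|b_M|. \tag{18}
$$

*Step 5 (readings: using the nudges).* Suppose the true cell is $l+1$ and the reported cell is $l$. Then $\bar F$ is evaluated at the points $z^\mu(k)+\eta e_i$ with $k_{\le i}=(\bar x,l)$. By (9),
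$$
\Delta_-(l+1)\ge(1-\epsilon_\eta)q_l+b_l-q_{l+1}=\alpha_l-\epsilon_\eta q_l .
$$
In the same way, $\Delta_+(l)\ge\alpha'_l-\epsilon_\eta q_{l+1}$. By (15),
$$
\sum_{\bar x}\sum_l\big([\alpha_l]_++[\alpha'_l]_+\big)\le2\Gamma+2\epsilon_\eta . \tag{19}
$$

Differentiating (10) gives $b(x)=-(\eta/\sigma_o)\,\mathbb E^\mu[U\nu_i\,\mathbb I(k_{\le i}=x)]$. Thus $\sum_x|b(x)|\le\eta/\sigma$. The noise $\nu_i$ is independent of the noiseless output to which it is added, and $\max_t|t|\phi_1(t)<1/4$. So, for each $l$,
$$
\sum_{\bar x}|b_l|\le\frac\eta{\sigma_o}\mathbb E^\mu\big[|\nu_i|\,\mathbb I(o_i\text{ lies in cell }l)\big]\le\frac{\eta^2}{4\sigma^2}=\frac{\epsilon_\eta}2 .
$$
Combining these bounds with (17)–(19), and using $\sigma\le D$,
$$
E_i\le M(4\Gamma+5\epsilon_\eta)+\frac\eta{2\sigma}\le\frac{4D\Gamma}\eta+\frac{3D\eta}{\sigma^2}.
$$

*Step 6 (conclusion).* By Step 3, the last bound also holds for commands. Let $W=m(4D\Gamma/\eta+3D\eta/\sigma^2)$. By (14) and (16),
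$$
Z(\mu')\le Ze^{W/Z}+m\eta/\sigma\le Ze^{(W+m\eta/\sigma)/Z}.
$$
Since $m\eta/\sigma\le mD\eta/\sigma^2$, taking the supremum over $\mu'$ proves (6). ∎

## Appendix D. Proof of Proposition 4

*Log-concavity.* The function $(\lambda+R)\mathbb I_{\mathcal K}$ is jointly log-concave in $(\lambda,s,a)$ for $\lambda>0$. By Prékopa's theorem, its kernel $F_\lambda(z)$ from (10) is jointly log-concave in $(\lambda,z)$.

Eliminate $z_m,\dots,z_1$ in turn, integrating over $I$ for a reading and maximizing over $I$ for a command. By backward induction in (8), the result bounds $\Lambda_\lambda(\mu)$ for every policy. The intermediate functions are continuous in $z$, so choosing the smallest maximizer at each command defines a Borel policy that attains the bound. The result is therefore $\psi(\lambda)$. Both operations preserve joint log-concavity, as in Vinod and Oishi (2021).

*Risk bound.* Let $\Lambda,\Lambda'$ be the two Lagrangian values. Put $a=\lambda(1-p(\mu))/\Lambda$ and $a'=\lambda(1-p(\mu'))/\Lambda'$, both in $[0,1]$. For $x\in[0,1/2]$,
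$$
\psi(\lambda)^2\ge\psi(\lambda+\lambda x)\,\psi(\lambda-\lambda x)\ge\Lambda\Lambda'(1+xa)(1-xa').
$$
Hence $e^{2\ell}\ge1+x(a-a')-x^2$. Taking $x=[a-a']_+/2$ gives
$$
[a-a']_+\le2\sqrt{e^{2\ell}-1}\le3.1\sqrt\ell .
$$
It follows that
$$
\lambda\big(p(\mu')-p(\mu)\big)=(a-a')\Lambda+a'(\Lambda-\Lambda')\le\psi(\lambda)\big(3.1\sqrt\ell+\ell\big)\le4(1+\lambda)\sqrt\ell .
$$
Exchanging $\mu$ and $\mu'$ completes the proof. ∎

## Appendix E. Proofs of Theorems 5 and 6

From (7) and $\sigma\le D$ we have $\kappa\le\eta/\sigma\le\tau/40$. The counts of calls and episodes follow from the cap of $K$ rounds.

*Step 1 (accurate estimates).* Each round estimates $8m$ means of $[0,1]$-valued variables from fresh episodes. Apply Hoeffding's inequality conditionally on the past. With probability at least $1-16mKe^{-N\kappa^2/2}\ge1-\beta/2$, all these means are accurate to $\kappa/2$. We work on this event, where every $\hat G_d$ and $\hat p_d$ is accurate to $\kappa$.

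A candidate that passes step 3 of the algorithm has true gain at least $\kappa$. Since $Z\in[0,1]$, a stage has at most $1+\lfloor1/\kappa\rfloor$ rounds. So the cap never cuts a stage short.

*Step 2 (safety).* The current policy always has risk at most $\delta-\eta/\sigma$. This holds initially, and the test in step 4 of the algorithm preserves it. The only other policies executed are the $\mu^d$. So it suffices to prove
$$
p(\mu^d)\le p(\mu)+\eta/\sigma .
$$

A command nudge is equivalent to shifting one actuator noise by at most $\eta$, by an amount determined by the past. This costs at most $\eta/(\sqrt{2\pi}\sigma)$ in total variation.

For a reading nudge $(i,\pm)$, compare $\mu^d$ with a run of $\mu$ in which $\pm\eta$ is added to reading $i$. That run has risk at most $p(\mu)+\eta/(\sqrt{2\pi}\sigma)$. Drive both runs with the same noises. They almost surely have the same states and actions whenever the shifted and unshifted readings both lie in $I$. So if the comparison run is safe, the run of $\mu^d$ is safe too, unless the unshifted reading lies in a fixed interval of length $\eta$ just outside $I$. That event has probability at most $\eta/(\sqrt{2\pi}\sigma)$. Since $2/\sqrt{2\pi}<1$, part (a) follows.

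*Step 3 (end of a stage).* From now on, also assume that all learner calls succeed. This fails with probability at most $2mK\beta'\le\beta/2$.

When a stage ends, every proposed set has gain below $3\kappa$. Assumption 1 gives $\gamma\Gamma\le3\kappa+\zeta\le4\kappa$, that is, $\Gamma\le\eta^2/\sigma^2$. By Theorem 3 and (7),
$$
Z\log(Z^*/Z)\le8mD\eta/\sigma^2\le\varepsilon\tau/5. \tag{20}
$$
Since $p(\mu)\le1/2$ and $\lambda_j\ge\varepsilon e^{-\tau}$, we have $Z\ge\lambda_j/(2+2\lambda_j)\ge\varepsilon/5$. Therefore stage $j$ ends with
$$
\Lambda_{\lambda_j}(\mu)\ge e^{-\tau}\psi(\lambda_j). \tag{21}
$$

*Step 4 (stage zero is completed).* Any candidate $\mu'$ that reaches the risk test in stage zero satisfies $\Lambda_{\lambda_0}(\mu')\ge\Lambda_{\lambda_0}(\mu_0)$. Since $J\in[0,1]$,
$$
p(\mu')\le p(\mu_0)+1/\lambda_0\le\delta-\rho/2\le\delta-3\eta/\sigma .
$$
So the candidate passes the test.

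*Step 5 (stopping at the risk test).* Suppose the algorithm stops in stage $j\ge1$, with current policy $\mu$ and candidate $\mu'$. We have $\Lambda_{\lambda_j}\ge e^{-\tau}\Lambda_{\lambda_{j-1}}$, and $\psi$ is nondecreasing. By (21), the stage began with Lagrangian value at least $e^{-2\tau}\psi(\lambda_j)$. All later gains are positive, so $\mu$ and $\mu'$ satisfy the same bound.

The failed test gives $p(\mu')>\delta-3\eta/\sigma$. By (4) and Proposition 4 with $\ell=2\tau$,
$$
J^*-J(\mu)\le(1+\lambda_j)\Big(2\tau+\frac{3\eta}\sigma+4\sqrt{2\tau}\Big)\le\frac3\rho\cdot6\sqrt\tau=\varepsilon .
$$

*Step 6 (all stages completed).* Otherwise the last stage ends, and $\lambda_{j^*}\le\varepsilon$. By (4) and (21),
$$
J^*-J(\mu)\le(1+\lambda_{j^*})\tau+\lambda_{j^*}\delta\le2\tau+\varepsilon/2\le\varepsilon .
$$
This proves Theorem 5. ∎

*Proof of Theorem 6.* The positive part of a concave function is log-concave, so each $U_j$ is a payoff with values in $[0,1]$. Step 1 and inequality (20) apply unchanged, with probability at least $1-\beta$. Write $Z_j$ for the value of $U_j$. We use four facts, each immediate from the definition of $U_j$:

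1. $Z_j^*\ge1-\delta+2\rho$ for every $j$.
2. The initial policy has $Z_0\ge1/4$, because $2^{j^*}r\ge2(H+r)$.
3. $1-U_{j+1}\le2(1-U_j)$ pointwise.
4. $U_{j^*}\le\mathbb I(\mathcal E)$.

Suppose stage $j$ starts with $Z_j\ge1/4$. The value only increases during the stage. By (20), the stage ends with
$$
Z_j\ge e^{-\tau}Z_j^*\ge Z_j^*-\rho\ge1-\delta+\rho\ge3/4 .
$$
By the third fact, the next stage starts with $Z_{j+1}\ge1/2$. By induction, the last stage ends with $Z_{j^*}\ge1-\delta+\rho$. The fourth fact then gives $p(\mu)\le\delta-\rho$. ∎

## Appendix F. Proof of Proposition 7

Throughout, $T=0$, $C_0$ is the identity and $\sigma_o=\sigma_a=\sigma$.

*Part (a).* Let $s=s_0$ be uniform on $[-1,1]^n$, and set
$$
c=\frac1{20n},\qquad D=2(n+2),\qquad\varepsilon=\frac c{200(n+2)},\qquad\sigma=\frac{c\,\varepsilon}{50(n+1)} .
$$
For $b:\{\pm1\}^n\to\{0,1\}$, define the convex function
$$
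h_b(s)=\max_{v\in\{\pm1\}^n}\big(v^\top s+c\,b(v)\big).
$$
Take $\mathcal K=\{h_b(s)\le a\le n+2\}$ and $R=1-a/(n+2)$.

By Markov's inequality, $\sigma\sum_{i=1}^{n+1}|\nu_i|\le c/50$ with probability at least $1-\varepsilon$. On this event the constant command $n+3/2$ is safe. The function $h_b$ is $1$-Lipschitz in $\ell_1$. So on the same event the command $h_b(o)+c/50$, clipped to $I$, is safe and gives $a-h_b(s)\in[0,c/25]$. With $\bar J=1-\mathbb Eh_b(s)/(n+2)$, it follows that
$$
J^*\ge\bar J-\frac c{25(n+2)}-\varepsilon .
$$
On the other hand, $h_b(s)\le n+1$, so every policy satisfies
$$
J\le\bar J-\frac c{4(n+2)}\,\mathbb P\big(a-h_b(s)\notin[0,c/4]\big).
$$
For an $\varepsilon$-optimal policy, this last probability is therefore at most $1/5$.

With probability at least $19/20$, all $|s_i|\ge c$, and then $h_b(s)=\|s\|_1+c\,b(\operatorname{sign}s)$. So under an $\varepsilon$-optimal policy, $\mathbb I(a-\|s\|_1>c/2)$ predicts $b(\operatorname{sign}s)$ with error at most $1/4$.

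Now draw $b$ uniformly at random. An episode depends only on the labels of those $v$ that agree with $\operatorname{sign}s$ wherever $|s_i|\ge c$. The expected number of such $v$ is $(1+c)^n\le1.1$. After $N$ episodes, any predictor thus has expected error at least $\frac12(1-1.1N2^{-n})$. An algorithm that succeeds with probability $0.9$ gives expected error at most $0.325$. Hence $N\ge2^n/4$.

*Part (b).* Let $s_0$ be uniform on $[-1,1]$, let $D=8$, and let $f=\mathbb I(|a|\le1)$. Put $v(u)=\mathbb P(|u+\sigma\nu|\le1)$. This function is even and decreases on $[0,\infty)$.

For $L\ge2$, take $\mu(o)=\min\{3,[-Lo]_+\}$. Then $g=v'(\mu(o))\,\mathbb I(o\in I)$. The density of $o$ is at most $1/2$ and $v'(0)=0$, so
$$
\mathbb E|g|\le|v'(3)|+\frac1{2L}\int_0^3|v'(u)|\,du\le|v'(3)|+\frac1{2L}.
$$
As $\sigma\to0$, we have $v'(3)\to0$, $Z^*\to1$ and $Z(\mu)\to\frac12+\frac1{2L}\in[\frac12,\frac34]$. The left side of (5) thus has a limit above $1/5$. So any factor in (5) that is valid for all $\sigma$ is at least $2L/5$.

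For even $M$, take the grid policy $\mu(o)=3\,\mathbb I(o<0)$. Its value tends to $1/2$. Its command is already optimal when $o>0$. When $o<0$, a command nudge gains at most $v(5/2)\le e^{-1/\sigma^2}$.

*Part (c).* Take a scalar state $s_0=0$, $B_0=0$, $D=4$, $\delta=1/4$ and $\rho=1/16$. For a hidden $x\in\{\pm1\}^k$, let $h(a)=\|a-x\|_\infty-1/2$. Choose $\sigma$ so that all $k+1$ noise terms $\sigma\nu_i$ are at most $1/4$ in absolute value with probability at least $7/8$. This allows $1/\sigma=O(\sqrt{\log(2k)})$. The command $x$ and the initial command $0$ verify the two conditions of Theorem 6 with $r=1/4$ and $H=1$.

Run any algorithm with the feedback "unsafe" in every episode, and count one episode of its output as episode $N+1$. These $N+1$ actions are independent of $x$. Each lies in at most one of the $2^k$ disjoint safe boxes. The true run agrees with this one until its first safe episode. So the probability that any of the $N+1$ true episodes is safe is at most $(N+1)2^{-k}$. ∎
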